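# CONVEX AUGMENTATION ON A MANIFOLD IS MINIMAX AT LOGARITHMIC ARITY

Claude

*Autonomous unpublished manuscript*

## Abstract

SMOTE, mixup and their variants output convex combinations of $K$ out of $n$ real examples. We determine how well any such method can approximate a distribution on an $m$-dimensional manifold. On every closed manifold, the smallest achievable Wasserstein error has exact order $n^{-(2/m)(1-p_K)}$, where $p_K=\binom mK/\binom{2m}K$ for $K\le m$ and $p_K=0$ beyond. The lower bound holds even if the method knows the distribution. It follows that $K=\log_2m+O(1)$ points are necessary and sufficient for the minimax rate $n^{-2/(m+2)}$, and that pairs suffice exactly when $m\le6$. The optimal combinations use partners at $K-1$ different scales. Nearest-neighbour SMOTE uses one scale and needs $K$ of order $m$. We prove that it reaches the minimax rate once $K>m/2$, and that it is at least as fast as recently conjectured at every $K$. Finally, among Ahlfors regular distributions of dimension above two, tuned SMOTE beats its sample if and only if the distribution is asymptotically flat.

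## 1 Introduction

Interpolating between examples is a standard way to enlarge a data set. SMOTE (Chawla et al., 2002) draws a point between an example and one of its $k$ nearest neighbours, mixup (Zhang et al., 2018) allows arbitrary pairs, and simplicial SMOTE (Kachan et al., 2025) fills simplices. The variants differ in how they choose points and weights. In all of them, each output is a convex combination of at most $K$ real points, and $K$ is called the arity. The usual justification is that data lie on a manifold, which short chords do not leave by much.

Recent theory covers the consistency of SMOTE (Kamalov et al., 2026) and its cost in classification (Xia & Klusowski, 2026). The closest work, and our starting point, is Anonymous (2026). For a smooth density on a domain of $\mathbb R^d$, that paper shows that tuned SMOTE with sample splitting has $W_1$ error at most of order $n^{-2/(2d-\bar\kappa)}$, where $\bar\kappa=\min(K-1,d-2)$, with a logarithm at $K=d-1$. The bound reaches $n^{-2/(d+2)}$ at arity about $d$, or about $d/2$ under an unproved hypothesis. Its lower bound on the rate concerns local schemes with a second-order bias on the torus. For manifolds, where its experiments favour mixing over isotropic kernels, it conjectures the same exponents with the intrinsic dimension in place of $d$ (Remark H.1 there).

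In dimension $m>2$ the sample itself has error $n^{-1/m}$ (Dudley, 1969; Boissard & Le Gouic, 2014). For $s$-smooth densities, unrestricted estimators attain $n^{-(s+1)/(2s+m)}$ (Niles-Weed & Berthet, 2022), also on an unknown manifold (Divol, 2022; Tang & Yang, 2023). Manifold bounds also exist for score-based models (Fu et al., 2026) and Gaussian smoothing (Lee & Luo, 2026). With unlimited arity, the scale $n^{-2/m}$ is familiar from random inscribed polytopes (Reitzner, 2002) and, up to a logarithm, from local convex hulls (Divol, 2021). To our knowledge, the best rate at arities between one and $m+1$ was unknown.

We find this rate, and we determine when SMOTE itself gains over its sample. There are three contributions.

**The exact price of arity.** Theorem A gives matching bounds, without logarithms, for all convex augmentations on every closed manifold. The exponent approaches $2/m$ geometrically in $K$, so logarithmic arity suffices for the minimax rate at $s=1$.

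**SMOTE on curved data.** Theorem B bounds the error of SMOTE, run without splitting, by the flatness of the distribution at the neighbourhood scale. This proves the conjectured manifold rates for the unsplit algorithm and improves them for all $2\le K\le m-2$.

**When SMOTE beats its sample.** Theorem C shows that this flatness is also necessary, whatever the number of neighbours.

## 2 Setup

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mu$ on $\mathbb R^d$ whose support $S$ has diameter at most one, and let $\hat\mu_n$ be their empirical measure. A *generator* maps the sample to a probability measure. We write $\mu(\varphi)=\int\varphi\,d\mu$.

**Definition 2.1** (Convex augmentation). A generator has *arity $K$* if its output is carried by
$$\Sigma_K:=\bigcup_{i_1,\dots,i_K}\operatorname{conv}\{X_{i_1},\dots,X_{i_K}\}.$$
The tuples and the weights may depend on the whole sample in any way.

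**Definition 2.2** ($k$-NN SMOTE). Let $K\ge2$ and $K-1\le k\le n-1$. Draw a base $x_1$ uniformly from the sample, and distinct partners $x_2,\dots,x_K$ uniformly among its $k$ nearest neighbours. Ties are broken by independent uniform marks attached to the sample points. Output $Y_x=\sum_jU_jx_j$, with $U$ uniform on the simplex. We write $\hat\nu_{n,k}$ for the law of the output given the sample, and $h:=(k/n)^{1/m}$ for its *locality*.

We use two assumptions, of which the first implies the second.

**Assumption 1** (Manifold). $S$ is a compact $C^2$ submanifold without boundary, of dimension $m\ge3$ and reach at least $\tau>0$. The measure $\mu$ has a density $f$ on $S$ with $0<f_{\min}\le f\le f_{\max}$.

**Assumption 2** (Regular measure). For some real $m>2$ and $A\ge1$, we have $A^{-1}r^m\le\mu(B(x,r))\le Ar^m$ for all $x\in S$ and $0<r\le1$.

Under Assumption 2, $\mathbb EW_1(\hat\mu_n,\mu)\asymp n^{-1/m}$. For integer $m$, we measure flatness by the coefficients of Tolsa (2009):
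$$\alpha(x,r):=r^{-m-1}\inf_\sigma\sup_\varphi|\mu(\varphi)-\sigma(\varphi)|,\qquad\bar\alpha(r):=\int\alpha(x,r)\,\mu(dx).$$
Here $\sigma$ ranges over non-negative multiples of Lebesgue measure on affine $m$-planes, and $\varphi$ over 1-Lipschitz functions supported in $B(x,r)$. We call $\mu$ *asymptotically flat* if $m$ is an integer and $\bar\alpha(r)\to0$ as $r\to0$.

## 3 Main results

Put
$$p_K:=\binom mK\Big/\binom{2m}K\ \ (K\le m),\qquad p_K:=0\ \ (K>m),\qquad\rho_{n,K}:=n^{-\frac2m(1-p_K)}.$$

**Theorem A** (The exact rate of convex augmentation). *Let Assumption 1 hold, let $K\ge1$ and let $n$ be large.*

(i) *Every generator $\hat\nu$ of arity $K$, even one that depends on $\mu$, has*
$$\mathbb EW_1(\hat\nu,\mu)\ge c\,\rho_{n,K}.$$

(ii) *Let $\tilde\nu$ be any generator, and let $\hat\nu$ be its image under a nearest-point map onto $\Sigma_K$. Then*
$$\mathbb EW_1(\hat\nu,\mu)\le2\,\mathbb EW_1(\tilde\nu,\mu)+C\rho_{n,K}.$$

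*In (i), $c>0$ and the threshold on $n$ depend on $\mu$. In (ii), $C$ and the threshold depend only on $m$, $\tau$ and $f_{\min}$.*

Taking $\tilde\nu=\mu$ shows that (i) is sharp for every such $\mu$. Taking a nearly minimax $\tilde\nu$, and applying (i) to one member of the class, gives the statistical version.

**Corollary 3.1** (Minimax risk at arity $K$). *Consider a non-empty class of distributions satisfying Assumption 1 with common constants, and let $\mathcal R_n$ be its minimax $W_1$ risk. Its minimax risk among generators of arity $K$ is of order $\mathcal R_n+\rho_{n,K}$.*

Divol (2022, Theorems 3.1 and 3.8) considers densities in a Besov ball of smoothness $s>0$ on an unknown connected manifold with bounded $C^\ell$ charts, where $\ell\ge s+1$. When the bounds defining the class are loose enough, $\mathcal R_n\asymp n^{-(s+1)/(2s+m)}$. On these classes, arity $K$ therefore attains the minimax rate if and only if
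$$p_K\le\frac{m-s(m-4)}{2(m+2s)}.\tag{1}$$
At $s=1$ the condition is $p_K\le2/(m+2)$. Since $2^{-K}(1-K^2/m)\le p_K\le2^{-K}$, the least sufficient arity is $\log_2m+O(1)$. Arities $2,3,4,5$ suffice exactly up to dimensions $6,15,33,67$. If $s(m-4)>m$, no convex augmentation is minimax at any arity.

**Where the exponent comes from.** The following calculation is a guide to the proof. To approximate a point $y\in S$, start from its nearest sample point, at distance $b_1=\delta:=n^{-1/m}$. A step of length $b$ towards a partner at distance $D$ leaves the manifold by about $bD$. If this may cost $\rho$, a residual $b_j$ can be corrected with any partner within $D_j=\rho/b_j$, and there are $nD_j^m$ of them.

The weights already in use can be readjusted, so the new partner must be well aligned in only $m-j$ directions. The best one leaves the residual $b_{j+1}=b_j(nD_j^m)^{-1/(m-j)}$, that is,
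$$D_{j+1}/\delta=(D_j/\delta)^{(2m-j)/(m-j)}.$$
A smaller residual makes more distant partners affordable, so the exponent more than doubles at every step. Requiring $b_K=\rho$ gives $\rho=\rho_{n,K}$.

SMOTE draws all its partners at one scale. Its error is controlled by the flatness of $\mu$ at that scale.

**Theorem B** (SMOTE on a regular measure). *Let Assumption 2 hold with integer $m$. Put $\gamma:=\min\{1/2,K/m\}$, and let $\ell_k=\log(2k)$ if $m=2K$ and $\ell_k=1$ otherwise. There are constants $c,C,C'$, depending only on $d,m,A,K$, such that for $K-1\le k\le cn$,*
$$\mathbb EW_1(\hat\nu_{n,k},\mu)\le Ch\big(\bar\alpha(C'h)+k^{-\gamma}\ell_k\big).\tag{2}$$

**Corollary 3.2** (Tuned rates). *Let Assumption 1 hold with Lipschitz $f$, and let $k=\lceil n^{1/(1+m\gamma)}\rceil$. For large $n$,*
$$\mathbb EW_1(\hat\nu_{n,k},\mu)\le C\ell_n\,n^{-\min\left\{\frac2{m+2},\ \frac{2K}{(K+1)m}\right\}}.$$
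*The same holds, with $m=d\ge3$, for a Lipschitz density bounded below on a bounded Lipschitz domain.*

For $K<m/2$ this exponent also exceeds the conditional exponent $1/(m-K+1)$ of Anonymous (2026, Proposition E.10). However, SMOTE cannot avoid an arity that is linear in $m$.

**Proposition 3.3** (One scale is not enough). *Under Assumption 1, if $3K<m+1$, then $n^{2/(m+2)}\min_k\mathbb EW_1(\hat\nu_{n,k},\mu)\to\infty$.*

Table 1: Rate exponents at smoothness $s=1$, ignoring logarithms. Minimax values are in bold.

| generator | $m=4$ | 6 | 10 | 20 |
|---|---|---|---|---|
| the sample | .250 | .167 | .100 | .050 |
| SMOTE pairs, conjectured | .286 | .182 | .105 | .051 |
| SMOTE pairs, Corollary 3.2 | **.333** | .222 | .133 | .067 |
| best generator, $K=2$ | **.333** | **.250** | .153 | .076 |
| best generator, $K=3$ | **.333** | **.250** | **.167** | .088 |
| best generator, $K=4$ | **.333** | **.250** | **.167** | **.091** |

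The last theorem is a converse to (2).

**Theorem C** (SMOTE beats its sample exactly on asymptotically flat data). *Let Assumption 2 hold and fix $K\ge2$. There is a sequence $k_n$ with*
$$\frac{\mathbb EW_1(\hat\nu_{n,k_n},\mu)}{\mathbb EW_1(\hat\mu_n,\mu)}\longrightarrow0$$
*if and only if $\mu$ is asymptotically flat. If $m$ is not an integer, then $\mathbb EW_1(\hat\nu_{n,k},\mu)\ge c\,(k/n)^{1/m}$ for all $n$ and $k$.*

A regular measure of integer dimension is rectifiable exactly when $\alpha(x,r)\to0$ almost everywhere (Mattila, 1995, Chapter 16). The criterion of Theorem C is the same convergence in probability. SMOTE thus beats its sample on every rectifiable regular measure, including those with corners, self-intersections or discontinuous densities.

**Proof ideas.** Every closed manifold has a strictly convex patch, where distant vertices must have small weights. A truncated count of tuples then shows that the scales above cannot be improved. For Theorem B we replace SMOTE by a U-statistic and couple the data locally to a flat measure. We chain below the sampling scale as Anonymous (2026) does, but separately for each weight vector and each Hoeffding component. For Theorem C, a small bias allows mixing to be iterated, and iterated mixing fills simplices of every dimension. This confines the data to planes. The link between chords and flatness goes back to the local convexity condition of David & Semmes (1993).

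## 4 Limitations and Conclusion

The optimal generator projects a pilot estimate, and a direct implementation examines $O(n^K)$ simplices per output. Our constants are not optimised, and in Theorems B and C they may depend on $d$. We do not prove that the SMOTE exponents are sharp for $K<m/2$. All results concern noiseless data and the synthetic distribution. A finite synthetic set of $N$ points still has error at least of order $N^{-1/m}$.

Within this setting, the limit of convex augmentation on a closed manifold is now known at every arity. Curvature caps the rate at $n^{-2/m}$. Linear arity is a cost of mixing at a single scale, and small weights on increasingly distant partners reduce it to logarithmic arity.

## References

Anonymous. Tuned convex augmentation beats the sample it is built from. Under review at ICLR 2027, 2026.

E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.*, 50, 2014.

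N. V. Chawla, K. W. Bowyer, L. O. Hall, and W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. *J. Artif. Intell. Res.*, 16, 2002.

G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. AMS, 1993.

V. Divol. Minimax adaptive estimation in manifold inference. *Electron. J. Statist.*, 15, 2021.

V. Divol. Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields*, 183, 2022.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40, 1969.

H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93, 1959.

G. Fu, T. Suzuki, W. S. Lee, and A. Nitanda. Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822, 2026.

F. Golse, P.-L. Lions, B. Perthame, and R. Sentis. Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.*, 76, 1988.

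W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

O. Kachan, A. Savchenko, and G. Gusev. Simplicial SMOTE: Oversampling solution to the imbalanced learning problem. *KDD*, 2025.

F. Kamalov, H. Sulieman, and W. Pedrycz. Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927, 2026.

W. Lee and W. Luo. Wasserstein bounds for ambient and latent smoothing on data manifolds. arXiv:2609.33629, 2026.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 50, 2022.

P. Niyogi, S. Smale, and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 39, 2008.

M. Reitzner. Random points on the boundary of smooth convex bodies. *Trans. Amer. Math. Soc.*, 354, 2002.

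R. Tang and Y. Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.*, 51, 2023.

X. Tolsa. Uniform rectifiability, Calderón–Zygmund operators with odd kernel, and quasiorthogonality. *Proc. London Math. Soc.*, 98, 2009.

X. Tolsa. Mass transport and uniform rectifiability. *Geom. Funct. Anal.*, 22, 2012.

E. Xia and J. M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.

H. Zhang, M. Cisse, Y. N. Dauphin, and D. Lopez-Paz. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

# APPENDIX

Sections A, B and C prove the theorems of the same names. Section D proves Corollary 3.2 and Proposition 3.3. Constants may change from line to line.

## A Proof of Theorem A

Write $\delta=n^{-1/m}$ and $\rho=\rho_{n,K}$.

**Step 1: reduction to a distance.** Every $\hat\nu$ carried by $\Sigma_K$ has $W_1(\hat\nu,\mu)\ge\int\operatorname{dist}(y,\Sigma_K)\,\mu(dy)$. The distance function is 1-Lipschitz, so the projection in (ii) satisfies
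$$W_1(\hat\nu,\tilde\nu)\le\int\operatorname{dist}(y,\Sigma_K)\,\tilde\nu(dy)\le W_1(\tilde\nu,\mu)+\int\operatorname{dist}(y,\Sigma_K)\,\mu(dy).$$
It suffices to show that $\mathbb E\operatorname{dist}(y,\Sigma_K)$ is at most $C\rho$ for every $y\in S$, and at least $c\rho$ on a non-empty open subset of $S$.

**Step 2: charts.** We use a standard consequence of positive reach (Federer, 1959; Niyogi et al., 2008). There is $r_0=r_0(\tau)\le1$ such that every $y\in S$ has a neighbourhood in $S$ of the form
$$\{y+v+g_y(v):v\in T_yS,\ |v|<r_0\}.$$
Here $g_y$ is normal to $T_yS$, $g_y(0)=0$ and $\|Dg_y(v)\|\le C|v|$. The rest of $S$ is at distance at least $r_0$ from $y$.

We identify sample points in this chart with their coordinates $v\in\mathbb R^m$, which have a sub-probability density between $c$ and $C$. A convex combination $Y$ of such points, with weights $u_i$, obeys
$$|Y-y|\le\Big|\sum_iu_iv_i\Big|+C\sum_iu_i|v_i|^2.\tag{3}$$

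**Step 3: a patch where (3) can be reversed.** Let $y_0$ maximise $|x|$ on $S$, and let $N_y$ be the component of the vector $y$ normal to $T_yS$. Then $N_{y_0}=y_0$, and $\langle y_0-x,y_0\rangle\ge|x-y_0|^2/2$ on $S$. We claim that $y_0$ has a neighbourhood $G$ in $S$ such that
$$\langle y-x,N_y\rangle\ge|x-y|^2/4\qquad(y\in G,\ x\in S).\tag{4}$$
Otherwise there are violating pairs with $y_i\to y_0$ and $x_i\to x$. Continuity excludes $x\ne y_0$. If $x=y_0$, pass to a subsequence along which $(x_i-y_i)/|x_i-y_i|\to e\in T_{y_0}S$. As $S$ is $C^2$, the quotient $\langle y_i-x_i,N_{y_i}\rangle/|x_i-y_i|^2$ tends to $-\frac12\langle\mathrm{II}_{y_0}(e,e),y_0\rangle$, where $\mathrm{II}$ is the second fundamental form. This is also the limit along a curve leaving $y_0$ in direction $e$, so it is at least $1/2$, a contradiction.

Let $y\in G$, and let $Y=\sum_iu_ix_i$ be a convex combination of points of $S$. Averaging (4) gives
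$$\sum_iu_i|x_i-y|^2\le C|Y-y|.\tag{5}$$
If $|Y-y|\le r$ with $r$ small, the vertices outside the chart therefore have total weight at most $Cr$. Deleting them and renormalising leaves weights with
$$\Big|\sum_iu_iv_i\Big|\le Cr,\qquad\sum_iu_i|v_i|^2\le Cr.\tag{6}$$

**Step 4: the case $K>m$.** Here $\rho=\delta^2$. With probability at least $1/2$, no sample point has $|v|\le c\delta$, and (6) gives the lower bound.

For $t<r_0$, each of the $2^m$ open orthants contains a sample point of norm at most $t$, except with probability $2^me^{-cnt^m}$. No hyperplane strictly separates these points from the origin, so the origin is in their convex hull. By Carathéodory's theorem it is a convex combination of at most $m+1$ of them. Then (3) gives $\operatorname{dist}(y,\Sigma_K)\le Ct^2$, and integrating the tail gives the upper bound.

From now on $K\le m$. For $1\le j\le K$ put
$$D_j:=\delta^{1-p_K/p_j},\qquad b_j:=\rho/D_j.$$
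Since $p_1=1/2$ and $p_{j+1}/p_j=(m-j)/(2m-j)$, the $D_j$ increase, $D_j\le\delta^{1/2}$ for $j<K$, and
$$b_1=\delta,\qquad b_K=\rho,\qquad nD_j^m=(b_j/b_{j+1})^{m-j}\quad(j<K).\tag{7}$$

**Step 5: the upper bound.** Split the sample into $K$ groups of size at least $\lfloor n/K\rfloor$. We choose one point from each, and declare failure if a group has no eligible point. Let $v_1$ be the point of least norm in the first group, and put $z_1=v_1$. On success, $\mathbb E|v_1|^2\le C\delta^2\le C\rho$.

Suppose that $v_1,\dots,v_j$ have been chosen, with $j<K$, and write $a_i=v_i/D_{i-1}$ for $2\le i\le j$. We maintain a non-zero residual
$$z_j=v_1+\sum_{i=2}^j\lambda_ia_i,\qquad\lambda_i\ge0.$$
We also maintain that $|a_i|\le C$, and that $\hat z_j:=z_j/|z_j|$ and $a_2,\dots,a_j$ span a parallelepiped of $j$-volume at least one.

Every $v\in\mathbb R^m$ has a unique expression
$$v=D_j\Big(w-s_1\hat z_j-\sum_{i=2}^js_ia_i\Big),\qquad w\perp\hat z_j,a_2,\dots,a_j.$$
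Call $v$ eligible if $s_1,\dots,s_j\in[1,2]$ and $|w|\le1$. Such points have norm at most $CD_j$, which is below $r_0$ for large $n$. Let $v_{j+1}$ be the eligible point of group $j+1$ with the least $|w|$.

For $t\le1$, the eligible region with $|w|\le t$ has volume at least $cD_j^mt^{m-j}$. Given the earlier groups, it is empty with probability at most $\exp(-cnD_j^mt^{m-j})$. By (7), the conditional expectation of $|w|$ on success is at most $Cb_{j+1}/b_j$. The probability of failure is at most $\exp(-cnD_1^m)=\exp(-cn^{2p_K})$.

With the coordinates $s_i,w$ of the chosen point, define
$$z_{j+1}:=z_j+\frac{|z_j|}{s_1}\Big(a_{j+1}+\sum_{i=2}^js_ia_i\Big)=\frac{|z_j|}{s_1}\,w.$$
The coefficients remain non-negative, and $w\ne0$ almost surely because $j<m$. The vector $\hat z_{j+1}$ is a unit normal to the previous span, so the new parallelepiped has $s_1\ge1$ times the previous volume. All the conditions are thus maintained. Inductively, $\mathbb E[|z_j|;\text{success}]\le Cb_j$.

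Give $v_1$ weight one and $v_i$ weight $\lambda_i/D_{i-1}$. Step $j$ increases each $\lambda_i$, for $i\le j+1$, by at most $2|z_j|$. It therefore increases the weighted sum of squared norms by at most $C|z_j|D_j$. The total weight is at least one, so normalising can only decrease the two terms of (3). On success,
$$\operatorname{dist}(y,\Sigma_K)\le|z_K|+C|v_1|^2+C\sum_{j<K}|z_j|D_j.$$
Each term has expectation at most $C\rho$. On failure the distance is at most one, and failure has probability $o(\rho)$. This proves (ii).

**Step 6: every accurate combination is a chain.** For sample points $v_1,\dots,v_j$ in the chart, let $e_i$ be the distance from the origin to the affine span of $v_1,\dots,v_i$. Call the sequence a *chain* if its points are distinct and
$$|v_1|\le\dots\le|v_j|,\qquad e_i|v_{i+1}|\le4\rho\quad(i<j).$$
Suppose that a convex combination of $j\le K$ distinct points satisfies, for some $\theta\le1$,
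$$\Big|\sum_iu_iv_i\Big|\le\theta\rho,\qquad\sum_iu_i|v_i|^2\le\theta\rho.\tag{8}$$
We check that its vertices, ordered by norm, form a chain. If $|v_{i+1}|^2\le2\rho$, the condition follows from $e_i\le|v_{i+1}|$. Otherwise the vertices after the $i$-th have total weight below $1/2$, and their weighted sum has norm at most $\rho/|v_{i+1}|$. Removing them gives
$$e_i\le2(\rho+\rho/|v_{i+1}|)\le4\rho/|v_{i+1}|.$$
The resulting chain has $e_j\le\theta\rho\le\theta b_j$.

**Step 7: counting chains.** We choose constants $\theta_1,\dots,\theta_K\in(0,1]$ in turn. Let $F_j(t)$ be the expected number of chains of length $j$ with $e_j\le t$ and with $e_i>\theta_ib_i$ for all $i<j$. We prove that
$$F_j(t)\le C_j(t/b_j)^{m-j+1}\qquad(t>0),\tag{9}$$
where $C_j$ may depend on $\theta_1,\dots,\theta_{j-1}$ but not on $n$. We then choose $\theta_j$ so that $F_j(\theta_jb_j)\le1/(2K)$. For $j=1$, (9) is the density bound.

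Fix a chain of length $j<K$. Its vectors are almost surely linearly independent. Consider an extension by $v_{j+1}$, and let $l$ be the distance from $v_{j+1}$ to their linear span. Computing the volume of the simplex $(0,v_1,\dots,v_{j+1})$ in two orders gives
$$e_j\,l=e_{j+1}\operatorname{dist}\big(v_{j+1},\operatorname{aff}(v_1,\dots,v_j)\big)\le2e_{j+1}|v_{j+1}|.$$
An extension with $e_{j+1}\le t$ therefore has $|v_{j+1}|\le4\rho/e_j$ and $l\le8\rho t/e_j^2$. These conditions define a set of volume at most
$$C(\rho/e_j)^j(\rho t/e_j^2)^{m-j}=C\rho^mt^{m-j}e_j^{-(2m-j)}.$$
By independence of the sample points,
$$F_{j+1}(t)\le Cn\rho^mt^{m-j}\int_{(\theta_jb_j,\infty)}e^{-(2m-j)}\,dF_j(e).$$
Since $2m-j>m-j+1$, summing (9) over dyadic intervals bounds the integral by $CC_j\theta_j^{1-m}b_j^{-(2m-j)}$. By (7), $n\rho^mb_j^{-(2m-j)}=b_{j+1}^{-(m-j)}$. This proves (9) for $j+1$.

If some chain has $e_j\le\theta_jb_j$, its shortest initial segment with this property is counted by one of the $F_i(\theta_ib_i)$. With probability at least $1/2$ there is thus no such chain of length at most $K$. By Step 6, (8) then has no solution for $\theta=\min_j\theta_j$. For $y\in G$, (6) gives $\operatorname{dist}(y,\Sigma_K)\ge c\rho$ on this event, which proves (i). ∎

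## B Proof of Theorem B

For a tuple $x=(x_1,\dots,x_K)$ put $T\varphi(x)=\mathbb E_U\varphi(Y_x)$ and $\Delta\varphi(x)=T\varphi(x)-\varphi(x_1)$. Let $\hat\pi$ be the law of the SMOTE tuple given the sample. We write $(n)_j$ for the falling factorial and suppress the tie-breaking marks.

**Step 1: reduction to a U-statistic.** Put $q=k/(n-1)\asymp h^m$. Order the marked points by distance from $x_1$, and let $N(x_1)$ be the initial segment of mass $q$. It lies in $B(x_1,C_0h)$ by Assumption 2. Define
$$w(x)=q^{1-K}\prod_{j\ge2}\mathbf 1\{x_j\in N(x_1)\},\qquad\pi=w\,\mu^{\otimes K},\qquad\tilde\pi=\frac1{(n)_K}\sum_xw(x)\delta_x.$$
The sum runs over ordered tuples of distinct sample points. The first marginal of $\pi$ is $\mu$, and $\mathbb E\tilde\pi=\pi$.

The number $Z_i$ of other sample points in $N(X_i)$ is binomial with mean $k$. These points and the $k$ nearest neighbours of $X_i$ form nested sets. The masses that $\hat\pi$ and $\tilde\pi$ give to a common tuple agree up to a factor $1+O(1/k)$. The tuples with base $X_i$ therefore have $|\hat\pi-\tilde\pi|$-mass at most
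$$\frac Cn\Big(1+\frac{Z_i}k\Big)^K\,\frac{|Z_i-k|+1}k,$$
whose $L^2$ norm is at most $Ck^{-1/2}/n$.

Let $R_i$ be the $k$-NN radius of $X_i$. The mass preceding the $k$-th neighbour is a uniform order statistic with mean $k/n$, so
$$\mathbb ER_i^m\le Ah^m.\tag{10}$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\int(h+\operatorname{diam}x)\,d|\hat\pi-\tilde\pi|\le Chk^{-1/2}.\tag{11}$$

**Step 2: Hoeffding components.** For a kernel $g$ and a non-empty $J\subset\{1,\dots,K\}$ of size $j$, let $g_J$ be $g$ integrated over the variables outside $J$. Let $H_J(g)$ be the U-statistic of $g_J$ after centring in each variable. The centred U-statistic of $g$ equals $\sum_JH_J(g)$ (Hoeffding, 1948). Summands with different index sets are orthogonal, so
$$\mathbb EH_J(g)^2\le Cn^{-j}\,\mathbb Eg_J^2,\qquad\mathbb E|H_J(g)|\le2^K\mathbb E|g|.\tag{12}$$
Suppose that $|g|\le1$ and that $g$ vanishes unless $x_1$ lies in a fixed ball of radius $Ch$. Then $|(wg)_J|\le Ch^{-m(j-1)}$ and $\mathbb E|wg|\le Ch^m$. Hence
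$$\mathbb E|(\tilde\pi-\pi)(g)|\le Ch^mk^{-1/2}.\tag{13}$$

**Step 3: the coarse scales.** Let $\varphi$ be 1-Lipschitz. Let $\zeta_t$ be a standard mollifier supported in $B(0,t)$, and put $\varphi_0=\varphi*\zeta_h$ and $\varphi_1=\varphi-\varphi_0$. Then $|\varphi_1|\le h$, $\|D^2\varphi_0\|\le C/h$, and
$$(\hat\nu_{n,k}-\mu)(\varphi)=\pi(\Delta\varphi)+(\hat\mu_n-\mu)(\varphi_0)+(\hat\pi-\pi)(\Delta\varphi_0+T\varphi_1).\tag{14}$$
We bound the expected supremum over $\varphi$ of each term. By (11), we may replace $\hat\pi$ by $\tilde\pi$.

On the support of $w$, the fundamental theorem of calculus gives $\Delta\varphi_0(x)=\int\nabla\varphi(y)\cdot G_x(y)\,dy$. The kernel does not depend on $\varphi$, and $|G_x(y)|\le Ch^{1-d}\mathbf 1\{|y-x_1|\le Ch\}$. The $Ch$-neighbourhood of $S$ has volume at most $Ch^{d-m}$. Applying (13) for each $y$ gives
$$\mathbb E\sup_\varphi|(\tilde\pi-\pi)(\Delta\varphi_0)|\le Chk^{-1/2}.$$

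The difference $\varphi*\zeta_t-\varphi*\zeta_{2t}$ has the same representation, with $t$ in place of $h$. On $S$, so does $\varphi*\zeta_t$ for $t\asymp1$, after subtracting a constant. Integrated against $\hat\mu_n-\mu$, each contributes at most $Ct^{d-m}t^{1-d}(t^m/n)^{1/2}$. Summing over $t=h,2h,4h,\dots$ up to order one, and using $m>2$, bounds the second term of (14) by $Chk^{-1/2}$.

It remains to treat the bias $\pi(\Delta\varphi)$ and the fine term $(\tilde\pi-\pi)(T\varphi_1)$.

**Step 4: local flat couplings.** Let $a$ range over a maximal $h$-separated subset of $S$. Choose $C/h$-Lipschitz functions $0\le\chi_a\le1$, supported in $B(a,(C_0+2)h)$, that sum to one within distance $C_0h$ of $S$. For a large constant $\Lambda$ put
$$B_a=B(a,\Lambda h),\qquad\alpha_a=\alpha(a,4\Lambda h)+k^{-1/2}.$$
The condition $k\le cn$ ensures $5\Lambda h\le1$. For $x\in B(a,h/3)$ we have $\alpha(a,4\Lambda h)\le C\alpha(x,5\Lambda h)$, so
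$$\sum_ah^m\alpha_a\le C\big(\bar\alpha(5\Lambda h)+k^{-1/2}\big).\tag{15}$$
The local bounds (17) and (18) below are trivial when $\alpha_a$ exceeds a small constant, so we assume that it does not.

As in Tolsa (2012), we pass to a coupling through a cutoff. Let $0\le\psi\le1$ be $C/h$-Lipschitz, equal to one on $3B_a$ and to zero outside $4B_a$. Take a flat measure $\sigma$, on a plane $L$, whose value in the definition of $\alpha(a,4\Lambda h)$ is at most $\alpha_a$. Testing against $(h-|x-a|)_+$ shows that $L$ meets $B(a,h)$. Testing against $\psi$ shows that, after multiplying $\sigma$ by $1+O(\alpha_a)$, we have $\sigma(\psi)=\mu(\psi)=:Z\asymp h^m$. The density of $\sigma$ is then bounded above and below independently of $\Lambda$.

Kantorovich duality gives a pair $(x,x')$ with laws $\psi\mu/Z$ and $\psi\sigma/Z$ such that
$$\mathbb E|x-x'|\le C\alpha_ah.\tag{16}$$
Let $\varrho\le C_1h$ be the radius of a disc in $L$ of $\sigma$-mass $q$. We fix $\Lambda\ge10(C_0+C_1+1)$.

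**Step 5: the bias.** On the support of $\pi$ we have $\Delta\varphi=\sum_ag_a$, where
$$g_a(x)=\Delta(\chi_a\varphi_1)(x)+\mathbb E_U\int_0^1(Y_x-x_1)\cdot(\chi_a\nabla\varphi_0)\big(x_1+s(Y_x-x_1)\big)\,ds.$$
On $(4B_a)^K$, this function is $C$-Lipschitz and bounded by $Ch$. On tuples of diameter at most $2\max(C_0,C_1)h$, it vanishes unless $x_1\in B_a$.

Take independent copies $(x_j,x_j')$ of the pair in (16), and put
$$I_j=\mathbf 1\{x_j\in N(x_1)\},\qquad I_j'=\mathbf 1\{|x_j'-x_1'|\le\varrho\}.$$
Then
$$\pi(g_a)=Z^Kq^{1-K}\,\mathbb E\Big[g_a(x)\prod_{j\ge2}I_j\Big],\qquad\mathbb E\Big[g_a(x')\prod_{j\ge2}I_j'\Big]=0.$$
For the second identity, note that $\psi=1$ wherever the integrand is non-zero. In the flat model the displacement $Y_{x'}-x_1'$ is centred, parallel to $L$ and independent of the base. Both terms of $g_a$ therefore integrate to zero by translation invariance.

To compare the indicators, put $I_j''=\mathbf 1\{|x_j-x_1|\le\varrho\}$. If $I_j'\ne I_j''$, then $\big||x_j'-x_1'|-\varrho\big|\le2|x_i-x_i'|$ for $i=1$ or for $i=j$. Given the $i$-th pair, this confines the other flat point to an annulus of probability at most $C|x_i-x_i'|/h$. Hence $\mathbb E|I_j'-I_j''|\le C\alpha_a$.

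Let $\Omega=\{x_1\in2B_a,\ |x_1-x_1'|\le h\}$, and condition on the first pair. On $\Omega$, both $I_j$ and $I_j'$ have conditional mean $q/Z$. The events defining $I_j$ and $I_j''$ are nested, so the conditional mean of $|I_j-I_j''|$ is at most that of $|I_j'-I_j''|$. Thus $\mathbb E[|I_j-I_j'|;\Omega]\le C\alpha_a$.

Outside $\Omega$, both integrands vanish unless $|x_1-x_1'|>h$, which has probability at most $C\alpha_a$. With (16) and the Lipschitz bound, we obtain, uniformly in $\varphi$,
$$|\pi(g_a)|\le Ch^{m+1}\alpha_a.\tag{17}$$

**Step 6: the fine scales.** We prove that
$$\mathbb E\sup_F\big|(\tilde\pi-\pi)\big(\mathbf 1_{B_a}(x_1)\,TF\big)\big|\le Ch^{m+1}(\alpha_a+k^{-\gamma}\ell_k),\tag{18}$$
where $F$ is 1-Lipschitz and $|F|\le h$. Each $\chi_a\varphi_1$ is a bounded multiple of such a function.

Independently give every $X_i\in3B_a$ a copy $X_i'\in L$, drawn from the conditional law in (16). The copies have a sub-probability density at most $C$ on $L\cap4B_a$. Evaluate $TF$ at the copies, while leaving $w(x)\mathbf 1_{B_a}(x_1)$ unchanged. By (16), this costs at most $Ch^{m+1}\alpha_a$ in (18).

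Fix the weight vector $U=u$ and a non-empty set $J$ of size $j$. Put $v=\max_{l\notin J}u_l$, with $v=0$ if $j=K$. For $Q\subset L$ define
$$g^Q=w(x)\mathbf 1_{B_a}(x_1)\mathbf 1\Big\{\sum_lu_lx_l'\in Q\Big\},\qquad\Xi_J(Q)=H_J(g^Q).$$
Then $\Xi_J$ is a signed measure. If $Q$ is a cube of side $th$, integrating first over the vertex of weight $v$ gives
$$g^Q_J\le Ch^{-m(j-1)}\min\{1,(t/v)^m\}.$$
For $t\le1$, a grid of such cubes has $O(t^{-m})$ members meeting $4B_a$, and $\sum_Q\mathbb Eg^Q\le Ch^m$. The two bounds in (12) and Cauchy–Schwarz give
$$\mathbb E\sum_Q|\Xi_J(Q)|\le Ch^mk^{-j/2}\max\{t,t_*\}^{-m/2},\qquad t_*:=\max\{v,k^{-j/m}\}.$$
Approximate $F$ by functions that are constant on dyadic cubes. Successive approximations differ by at most $Cth$, so summing over $t=1,\frac12,\frac14,\dots$ yields
$$\mathbb E\sup_F|\Xi_J(F)|\le Ch^{m+1}k^{-j/2}t_*^{1-m/2}.$$

The weights outside $J$ have a bounded joint density, so $\mathbb P(v\le t)\le Ct^{K-j}$. Averaging over $U$ therefore gives at most
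$$Ch^{m+1}k^{-j/2}\sum_{\text{dyadic }t\in[k^{-j/m},1]}t^{K-j+1-m/2}.$$
For $j=1$ this is at most $Ch^{m+1}k^{-\gamma}\ell_k$. For $j\ge2$ it is at most
$$Ch^{m+1}\big(k^{-j/2}\log(2k)+k^{-j(K-j+1)/m}\big),$$
which is of no larger order because $j(K-j+1)\ge K$. This proves (18). Summing (17) and (18) over $a$ with (15) completes the proof. ∎

## C Proof of Theorem C

Suppose that $\mu$ is asymptotically flat. For fixed $k$, Theorem B gives
$$\limsup_nn^{1/m}\,\mathbb EW_1(\hat\nu_{n,k},\mu)\le Ck^{1/m-\gamma}\ell_k.$$
Since $\gamma>1/m$, a sequence $k_n$ that grows slowly enough has the required property.

For the converse, put $\bar\nu=\mathbb E\hat\nu_{n,k}$ and $\beta=W_1(\bar\nu,\mu)$. By convexity, $\beta\le\mathbb EW_1(\hat\nu_{n,k},\mu)$.

**Step 1: the law of a tuple.** Let $\bar\pi=\mathbb E\hat\pi$. Its density with respect to $\mu^{\otimes K}$ is $(n-1)_{K-1}/(k)_{K-1}$ times the conditional probability that $x_2,\dots,x_K$ are among the $k$ nearest neighbours of $x_1$.

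If $\operatorname{diam}x\le c_1h$, that event can fail only if $B(x_1,c_1h)$ contains at least $k-K+2\ge k/K$ further points. For a small constant $c_1\le1$, Markov's inequality bounds this probability by $1/2$. Hence
$$ch^{-m(K-1)}\mathbf 1\{\operatorname{diam}x\le c_1h\}\le\frac{d\bar\pi}{d\mu^{\otimes K}}\le Ch^{-m(K-1)}.\tag{19}$$

On one probability space take $x\sim\bar\pi$, independent weights $U$, the point $Y=Y_x$, and $y\sim\mu$ with $\mathbb E|Y-y|=\beta$. Put $b=c_1h/4$. Let $B=B(a,b)$, where $a$ ranges over a maximal $b/4$-separated subset of $S$. The balls $\frac14B$ cover $S$, and the balls $2B$ have bounded overlap. Write $\mu_B$ for $\mu$ conditioned on $B$, and put
$$\beta_B=h^{-m}\,\mathbb E\big[|Y-y|;\,Y\in2B\big],\qquad\text{so that}\qquad\sum_Bh^m\beta_B\le C\beta.$$

**Step 2: mixing can be iterated.** Let $V_0\sim\mu_B$, and let $V_{l+1}$ be a combination of $K$ independent copies of $V_l$, with weights uniform on the simplex. We claim that $V_l$ can be coupled to a point $Z_l$ such that
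$$\operatorname{Law}(Z_l)\le C_lh^{-m}\mu|_{2B},\qquad\mathbb E|V_l-Z_l|\le C_l\beta_B.$$
For $l=0$ take $Z_0=V_0$. For the induction, mix $K$ independent copies of $(V_l,Z_l)$ with common weights. This gives $V_{l+1}\in B$ and a point $Z'\in2B$. By (19), the law of $Z'$ is at most $Ch^{-m}\bar\nu|_{2B}$.

Move $Z'$ by the conditional law of $y$ given $Y$. The expected cost is at most $C\beta_B$, and the resulting point has law at most $Ch^{-m}\mu$. If it falls outside $2B$, replace it by a fresh draw from $\mu_B$, which at most doubles its distance from $V_{l+1}$. This proves the claim. In particular,
$$\mathbb E\operatorname{dist}(V_l,S)\le C_l\beta_B.\tag{20}$$

**Step 3: the data are close to planes.** Put $m_0=\lfloor m\rfloor$. We show that there is an affine $m_0$-plane $L_B$ with
$$\int\operatorname{dist}(z,L_B)\,\mu_B(dz)\le C\beta_B.\tag{21}$$
Fix $l$ with $K^l\ge m_0+2$. Then $V_l=\sum_{i=0}^{K^l-1}W_i\xi_i$, where the $\xi_i$ are i.i.d. from $\mu_B$ and $W$ is independent of them. The vector $W$ and the weights at the nodes of the mixing tree determine each other smoothly. The density of $W$ is therefore bounded below on a fixed cube around the barycentre, in the coordinates $(W_i)_{i\ge1}$.

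By Assumption 2, the $th$-neighbourhood of any $j$-plane has $\mu_B$-mass at most $Ct^{m-j}$ for $t\le1$. With probability at least $1/2$, each of $\xi_1,\dots,\xi_{m_0}$ is thus at distance at least $ch$ from the affine span of its predecessors. On this event put $L=\operatorname{aff}(\xi_0,\dots,\xi_{m_0})$ and $s=\operatorname{dist}(\xi_{m_0+1},L)$.

Suppose that $s>0$. Vary $W_1,\dots,W_{m_0+1}$ in the cube, keeping its other coordinates fixed. Then $V_l$ sweeps a parallelepiped $P$ of dimension $m_0+1$, with edges at most $Ch$ and volume at least $ch^{m_0}s$. It contains a ball of radius $cs$, so it is covered by $C\operatorname{vol}(P)/s^{m_0+1}$ balls of radius $s$.

In each of these, the $ts$-neighbourhood of $S$ is covered by $Ct^{-m}$ balls of radius $2ts$. It therefore occupies a fraction at most $Ct^{m_0+1-m}$ of $P$, which is below $1/2$ for a small constant $t$. Hence $\mathbb E_W\operatorname{dist}(V_l,S)\ge cs$. By (20), some choice of $\xi_0,\dots,\xi_{m_0}$ gives (21).

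If $m>m_0$, the neighbourhood bound with $j=m_0$ makes the left side of (21) at least $ch$. Summing over $B$ gives $\beta\ge ch$, which proves the assertion for non-integer $m$. From now on $m=m_0$.

**Step 4: the relevant tuples are close to planes.** Fix $\Lambda\ge1$, $0<\eta<1$ and $0<r\le b/4$. Let $G_B$ be the event that all vertices of $x$ lie in $B(a,2\Lambda h)$ and within $\eta r$ of $L_B$. It is independent of $U$, and $\sum_B\mathbf 1_{G_B}\le C_\Lambda$.

If some vertex is farther than $\eta r$ from $L_B$, then
$$\mathbb P_U\big(\operatorname{dist}(Y_x,L_B)\le2\eta^2r\big)\le C\eta.$$
To see this, take a 1-Lipschitz affine function that vanishes on $L_B$ and exceeds $\eta r$ at that vertex. If it is at least $\eta r/2$ at every vertex, the event is empty for $\eta<1/4$. Otherwise the event confines $U$ to a slab of width $C\eta$.

Consider the three exceptional events $\operatorname{diam}x>\Lambda h$, $|Y-y|>\eta^2r$ and $\operatorname{dist}(y,L_B)>\eta^2r$. If $y\in B$ and none of them occurs, all vertices lie in $B(a,2\Lambda h)$ and $\operatorname{dist}(Y,L_B)\le2\eta^2r$. Bounding the exceptional events by (10), (21) and Markov's inequality gives
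$$\sum_B\mathbb P(y\in B,\ G_B^c)\le\frac C\Lambda+\frac{C\beta}{\eta^2r}+C_\Lambda\eta.\tag{22}$$

**Step 5: mixing regularises the density.** On $G_B$, project each vertex onto $L_B$ and add independent uniform noise in a disc of radius $\eta r$ parallel to $L_B$. Let $Y'$ be the combination of the new vertices with weights $U$, so that $|Y'-Y|\le2\eta r$. By (19) and Assumption 2, the new tuple has sub-probability density at most $Ch^{-m(K-1)}$ on $L_B^K$. Let $f_B$ be the sub-probability density of $Y'$. We claim that, for $v$ parallel to $L_B$,
$$\|f_B(\cdot+v)-f_B\|_1\le C_\Lambda h^m(|v|/h)^{1/2}.\tag{23}$$

This is a velocity-averaging estimate in the manner of Golse et al. (1988). Divide lengths by $h$ and masses by $h^m$. The base and the offsets $o=(o_2,\dots,o_K)$ of its partners then have a bounded joint density $\Gamma$, supported in a ball of radius $C_\Lambda$. Taking Fourier transforms in the base variable, the rescaled density $f$ satisfies
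$$\hat f(\omega)=\int\hat\Gamma(\omega,o)\;\mathbb E_Ue^{-i\sum_{j\ge2}U_j\,\omega\cdot o_j}\,do.$$
Integrating first in $U_2$ bounds the modulus of the expectation by $C/(1+|\omega\cdot o_2|)$. Cauchy–Schwarz gives
$$|\hat f(\omega)|^2\le\frac{C_\Lambda}{1+|\omega|}\int|\hat\Gamma(\omega,o)|^2\,do.$$
By Plancherel's theorem, $\int(1+|\omega|)|\hat f|^2\le C_\Lambda$, and hence $\|f(\cdot+v)-f\|_2\le C_\Lambda|v|^{1/2}$. The support is bounded, so (23) follows.

**Step 6: conclusion.** Let $z\in S\cap\frac14B$, and let $\varphi$ be 1-Lipschitz and supported in $B(z,r)$. Then
$$\Big|\mu(\varphi)-\int\varphi f_B\Big|\le r\,\mathbb P(y\in B(z,r),\,G_B^c)+\mathbb E\Big[|y-Y'|\big(\mathbf 1_{B(z,r)}(y)+\mathbf 1_{B(z,r)}(Y')\big);G_B\Big].$$
Let $c_z$ be the mean of $f_B$ on the disc of radius $r$ around the projection of $z$ onto $L_B$. Then
$$\Big|\int_{L_B}\varphi\,(f_B-c_z)\Big|\le Cr^{1-m}\int_{L_B\cap B(z,r)}\int_{|v|\le2r}|f_B(u+v)-f_B(u)|\,dv\,du.$$
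The sum of the two right sides bounds $r^{m+1}\alpha(z,r)$. Integrate over $z$, using $\mu(B(\cdot,r))\le Cr^m$, and sum over $B$. By (22) and (23),
$$\bar\alpha(r)\le\frac C\Lambda+C_\Lambda\Big(\eta+\frac\beta{\eta^2r}+\sqrt{r/h}\Big).\tag{24}$$

Suppose that some sequence $k_n$ beats the sample, so that $\beta=o(n^{-1/m})$. Fix a small $\theta>0$, and apply (24) with $n=\lfloor(\theta/r)^m\rfloor$ as $r\to0$. Then $r/h\le\theta$ and $\beta/r\to0$, so
$$\limsup_{r\to0}\bar\alpha(r)\le C/\Lambda+C_\Lambda(\eta+\sqrt\theta).$$
Let $\eta,\theta\to0$ and then $\Lambda\to\infty$. ∎

## D The remaining statements

**Proof of Corollary 3.2.** In the chart of Section A, compare $\mu$ with $f(y)$ times Lebesgue measure on $y+T_yS$. At scale $r$, positions differ by $O(r^2)$ and densities by $O(r)$. Hence $\alpha(y,r)\le Cr$. On a Lipschitz domain the same bound holds at distance more than $r$ from the boundary. The remaining points have mass $O(r)$, and $\alpha$ is bounded. In both cases (2) is at most $C(h^2+hk^{-\gamma}\ell_k)$, and the stated $k$ makes $h\asymp k^{-\gamma}$. ∎

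**Proof of Proposition 3.3.** Fix a small $c'>0$. By (19), with probability bounded below, the base is within $c'$ of the point $y_0$ of Section A, the tuple has diameter at most $c'h$, $|x_1-x_2|\ge c'h/2$, and $U_1,U_2\ge1/(2K)$. The point of $S$ nearest to $Y_x$ then lies in $G$, and (5) gives $\operatorname{dist}(Y_x,S)\ge ch^2$. The expected error is therefore at least $ch^2$.

Next we use the covering argument of Anonymous (2026, Proposition C.10). Each base $X_i$ supports at most $k^{K-1}$ simplices, of diameter at most $2R_i$. By (10), the expected $\mu$-mass within distance $r\le h$ of all these simplices is at most
$$Cnk^{K-1}(h/r)^{K-1}r^m=Ck^K(r/h)^{m-K+1}.$$
This is at most $1/2$ for $r=chk^{-\gamma'}$, where $\gamma'=K/(m-K+1)>1/m$. Hence, for every $k$,
$$\mathbb EW_1(\hat\nu_{n,k},\mu)\ge c\max\{h^2,hk^{-\gamma'}\}\ge c\,n^{-2\gamma'/(1+m\gamma')}.$$
If $3K<m+1$, then $\gamma'<1/2$, and the last exponent is strictly below $2/(m+2)$. ∎
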